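# Frozen Random Transformers Are Universal Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Andoni and Hsu (2026) showed that a fixed random transformer can represent every transformer of a given class through its input embedding, at a width exponential in the depth. We prove that random transformers are also universal for *learning*, at polynomial width. Take a GPT-style transformer with layer normalization and ordinary MLPs, and freeze all of its weight matrices at Gaussian values. Draw a Gaussian embedding table of large variance and reset two of its rows. For any efficient learning algorithm, these rows can be chosen without seeing data so that gradient descent on the embeddings reproduces the algorithm's predictions after every step, on every data stream. In particular, embedding-only training can reproduce the full training of any polynomially smaller transformer, and one initialization rule learns every efficiently learnable class. If one-way functions exist, no purely i.i.d. table has this property.

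## 1 Introduction

We call a frozen transformer a *universal learner* if gradient descent on its input embedding can carry out any learning algorithm of a prescribed size. The initial embedding describes the algorithm, and the gradient steps write its memory. The attention, MLP and unembedding matrices never change.

The notion is motivated by two recent works. Zhong and Andreas [1] found that random transformers learn algorithmic tasks when only their embedding and unembedding are trained. Liu, Andoni and Hsu [2] proved that a random transformer almost surely represents every target in a class through a suitable embedding, in analogy with Valiant's universal circuits [3]. Their embedding is computed from the weights of the target. It thus shows that a solution exists, and leaves open what training can reach from examples. Their construction also needs width exponential in the depth, and it excludes normalization and non-gated MLPs.

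We show that, up to polynomial factors and given a suitable initialization, freezing the weights at random values costs no learning power.

**Our contributions.** We work with causal softmax attention, residual connections, layer normalization, ReLU or GELU MLPs, and the cross-entropy loss.

- **Random universal learners.** Two embedding vectors suffice to specify a learning algorithm.

  **Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *With high probability, a frozen Gaussian transformer of size $\mathrm{poly}(s,T,1/\varepsilon)$ has the following property. For every learning algorithm whose steps have circuits of size $s$, two rows of a Gaussian embedding table can be reset so that SGD on the table matches the algorithm's predictions within $\varepsilon$ for $T$ steps, on all data.*

  The same two rows work with momentum and with any learning-rate schedule in a polynomially wide range.

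- **Embedding-only training matches full training.** It also matches every other efficient method.

  **Theorem 1.2** (Informal version of Corollaries 3.3 and 3.4). *Embedding-only training of a random transformer with $O(L_0)$ layers and polynomial width can reproduce the training of all weights of any $L_0$-layer log-precision transformer. One task-independent initialization rule learns every class that is PAC learnable in polynomial time.*

- **Lower bound.** The table cannot be left entirely random.

  **Theorem 1.3** (Informal version of Theorem 4.1). *If one-way functions exist, training from i.i.d. token embeddings is not a universal learning method, whatever the frozen weights are.*

### 1.1 Related work

**Universality in learning.** Abbe and Sandon [4] proved that SGD can emulate any polynomial-time learner. Abbe, Kamath, Malach, Sandon and Srebro [5] extended this to minibatches. We borrow their plan: saturated units compute, gradients record data in fresh memory, and a minibatch is accessed through sums of features. Their networks use a special activation function, and their edges and weights are set by hand. Abbe and Boix-Adserà [6] identify this as the drawback of those results, and show that symmetry prevents universality for regular initializations. In our theorem the architecture is standard, every weight matrix is random and frozen, and only two vectors are chosen.

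Welper [7] emulates training algorithms by gradient descent on a specially extended network. Goel, Kakade, Kalai and Zhang [8] compete with all constant-size learning programs using a recurrent convolutional architecture and random restarts.

**Universal transformers and prompting.** The simulation in [2] is exact and uniform over context lengths. Ours is approximate and has a fixed context length, so it does not subsume theirs. Prompts can make a constructed transformer emulate a neural network [9]. They can also make a random attention layer approximate Hölder functions [10]. These results concern representation. Oymak et al. [11] analyze gradient-based prompt tuning for one attention layer and a specific data model.

**Random networks.** Tuning the normalization parameters of a random network suffices to represent smaller networks [12]. That result is again representational, and its free parameters occur in every layer. Our use of the first token as a default target of attention resembles the attention sinks observed in trained models [13].

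## 2 Preliminaries

**Notation.** Let $[k]=\{1,\dots,k\}$. Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1[\cdot]$ is an indicator. For embedding dimension $m$ we put $K=m^{\delta}$, where $\delta>0$ is a small absolute constant.

### 2.1 Standard transformer

Let $\Sigma$ be an alphabet of size $V\ge2$, and let $\Gamma=\Sigma\cup\{\triangleright,?\}$. An input $x\in\Sigma^n$ is presented as $\triangleright\,x_1\cdots x_n\,?$ in positions $0,\dots,n+1$. We write $*$ for position $n+1$. The *table* $E$ has a row $e_v\in\mathbb R^m$ for each token and a row $p_i$ for each position. The state $X_i$ starts as the sum of its token row and its position row.

There are $L$ layers, each with $H$ heads of dimension $d=m/H$. The letters $g,h$ range over all $HL$ heads. Layer $l$ applies two sublayers:

$$X_i\leftarrow X_i+\sum_{g\text{ in layer }l}R_O^gR_V^g\sum_{j\le i}A^g_{ij}\,\mathrm{LN}(X_j),\qquad X_i\leftarrow X_i+R_2^l\,\sigma\big(R_1^l\,\mathrm{LN}(X_i)\big).$$

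Here $A^g_{i\cdot}$ is the softmax over $j\le i$ of the scores $\langle R_Q^g\mathrm{LN}(X_i),R_K^g\mathrm{LN}(X_j)\rangle/\sqrt d$. The prediction is the distribution $\pi_E(\cdot\mid x)=\mathrm{softmax}(U\,\mathrm{LN}(X_*))$ on $\Gamma$.

The normalization is $\mathrm{LN}(X)=\Pi X/\sqrt{\|\Pi X\|^2/m+\epsilon_0}$ with $\epsilon_0\in[0,1]$. The map $\Pi$ subtracts the mean (LayerNorm) or is the identity (RMSNorm). The activation $\sigma$ is any 2-Lipschitz function with $\sigma(0)=0$. At a kink, backpropagation may use any slope in $[-2,2]$.

**Random transformer.** The matrices
$$R_Q^g,R_K^g,R_V^g\in\mathbb R^{d\times m},\quad R_O^g\in\mathbb R^{m\times d},\quad R_1^l\in\mathbb R^{4m\times m},\quad R_2^l\in\mathbb R^{m\times4m},\quad U\in\mathbb R^{\Gamma\times m}$$
have independent $N(0,1/m)$ entries and are frozen. The *Gaussian table* has independent $N(0,m^{6/7}/2)$ entries.

### 2.2 Embedding-only training

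Step $t$ receives a batch $\mathcal B_t$ of $B$ examples from $\Sigma^n\times\Sigma$. Its loss is $\ell_t(E)=-\sum_{(x,y)\in\mathcal B_t}\log\pi_E(y\mid x)$. A *run* from $E^{\rm init}$ is any sequence $E_0,\dots,E_T$ with

$$E_t=E^{\rm init}-\eta\sum_{r=1}^t\kappa_{tr}\nabla\ell_r(E_{r-1})+\Xi_t,\qquad \eta=\tfrac12m^{11/14},\tag{1}$$

where $\kappa_{tr}\in[1/K,K]$ and every row of $\Xi_t$ has norm at most $K$. Plain SGD is the case $\kappa\equiv1$. Other coefficients give momentum, warm-up and decay. Both $\kappa$ and $\Xi$ may be adversarial.

### 2.3 Universal learner

A *learner* consists of a bit string $w_0$ and three threshold circuits $\phi,G,f$. Its state evolves by

$$w_t=G(\Phi_t),\qquad \Phi_t=\sum_{(x,y)\in\mathcal B_t}\phi(w_{t-1},x,y),$$

where $\phi$ outputs a vector of bits, which may include a copy of $w_{t-1}$. Its prediction $f(w_t,x)$ is a distribution on $\Sigma$ whose entries are multiples of some $1/Q$.

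Symbols are encoded one-hot, and the entries of $\Phi_t$ and $Qf$ are encoded in unary. The *size* $s$ bounds the total number of inputs, gates and outputs, as well as the magnitudes of the integer weights and thresholds. The *depth* $D$ is the sum of the three depths. In particular, $nV$, $VQ$ and $B$ are at most $s$.

For $B=1$ this describes an arbitrary online algorithm, with its random bits stored in $w_0$. For larger $B$ it includes minibatch gradient methods.

**Definition 2.1** (Universal learner). A frozen transformer with a table is a *$(T,\varepsilon)$-universal learner* for a class of learners if the following holds. For each learner in the class, the rows $e_\triangleright$ and $e_?$ can be reset so that
$$\|\pi_{E_t}(\cdot\mid x)-f(w_t,x)\|_1\le\varepsilon$$
for every sequence of batches, every run from the resulting table, every $0\le t\le T$, and every $x\in\Sigma^n$.

The two rows are chosen before the data, and the guarantee covers inputs that never occur in training.

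## 3 Constructing universal learners

### 3.1 Random universal learner

**Theorem 3.1** (Random universal learner). *There are absolute constants $\delta,C,m_0>0$ such that the following holds. Let $m\ge m_0$, let $n,V,H,L,s,T,1/\varepsilon\le m^\delta$, and suppose*
$$L\ge D+C+CTs^2/H.$$
*With probability at least $1-m^{-\delta}$, the random transformer with its Gaussian table is a $(T,\varepsilon)$-universal learner for all learners of size $s$ and depth $D$. Given a routine for $\sigma$, the two rows are computable in polynomial time.*

So $D+O(1)$ layers suffice with polynomially many heads, and one head per layer suffices with polynomially many layers. For plain SGD, the number of heads need not grow with the training time.

**Theorem 3.2** (Linearly many heads). *If only runs with $B=1$ and $\kappa\equiv1$ are considered, then Theorem 3.1 holds under the weaker condition $L\ge D+C+Cs/H$.*

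**Proof sketch.** The embedding vectors are long, so each layer changes the normalized state only slightly. Attention scores magnify such changes by $\sqrt m$, whereas MLPs and normalization have bounded gain. We use this to make every head a threshold gate, which *fires* when the last position attends to $\triangleright$.

Backpropagation supplies the memory. Let $O_h=R_O^hR_V^h$, and let $u_v$ be row $v$ of $U$. When head $h$ fires, the gradient of logit $v$ reaches the embedding of $\triangleright$ in the direction $O_h^\top u_v$. These directions are nearly orthogonal, so that embedding accumulates a separate counter for each pair $(h,v)$. The gates read these counters through their attention scores. A circuit that can read its own firing history can run any learner.

**Construction.** Each chosen vector is a random vector plus a small combination of short products of frozen matrices applied to random vectors. The coefficients are the wires of the circuit. With $\tau=m^{-1/14}$, the relevant effects have the following sizes after normalization, up to powers of $K$.

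| Size | Quantity |
|---|---|
| $\tau$ | the wiring stored in the two vectors |
| $\tau^2$ | constant offsets of the gates, which we calibrate away |
| $\tau^6$ | the effect of a firing head on position $*$, and of a gradient step on position $0$ |
| $\tau^7=m^{-1/2}$ | the resulting signal at a gate |
| $\tau^8$ | the remaining errors at a gate, and the drift of the other positions in training |

Training preserves the wiring for two reasons. Saturated softmaxes pass almost no gradient to their scores. Also, the embedding at position $0$ is made shorter than the others, so normalization gives it a much larger effective learning rate. The proofs are in Appendices A and B.

**Finite precision and Adam.** All entries of the table are polynomially bounded. The term $\Xi_t$ covers storing them with $O(\log m)$ bits, as well as sufficiently small inverse-polynomial errors in the gradients. Theorem 3.1 also holds for Adam, because the gradients lie far below its stabilizing constant and it acts like momentum (Appendix C).

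### 3.2 What embedding-only training can learn

**Corollary 3.3** (Full training). *Consider a target transformer with $L_0$ layers and $P$ parameters. Suppose all of them are trained by SGD or Adam, in fixed-point arithmetic with $O(\log(Pn))$ bits and with sums computed exactly before rounding. With high probability, a random transformer with $O(L_0)$ layers and width $\mathrm{poly}(P,n,B,T,1/\varepsilon)$ reproduces this training in the sense of Definition 2.1, for every initialization of the target.*

**Corollary 3.4** (All efficient learning). *Given $n,V,R,\varepsilon$, let $\mathcal A$ range over randomized algorithms that draw i.i.d. examples, run in time $R$, and output a classifier. With high probability, the following hold for random transformers whose size and number of training steps are $\mathrm{poly}(n,V,R,1/\varepsilon)$.*

1. *A single randomized choice of the two rows competes with every $\mathcal A$ that has a program of at most $\log_2R$ bits and outputs a circuit. On every distribution, the trained transformer's most likely token has expected error at most that of $\mathcal A$ plus $\varepsilon$.*
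2. *Suppose the classifiers of a given $\mathcal A$ are evaluated from their descriptions by a polynomial-size threshold circuit of depth $D$. Then $D+O(1)$ layers suffice to match its expected error.*

Any fixed polynomial-time learner falls under part 1 once $R$ is a large enough polynomial. By part 2, a frozen random transformer with a constant number of layers learns all parities in polynomial time, a task that is impossible with statistical queries [14].

## 4 Necessity of a chosen initialization

Call a training procedure *token-symmetric* if the law of its prediction is unchanged when one permutation of $\Sigma$ is applied to all training and test inputs, with the labels left alone. Suppose the rows $e_v$, $v\in\Sigma$, are i.i.d. and independent of all other parameters. Then SGD and Adam are token-symmetric, since the permutation only reorders these rows.

**Theorem 4.1** (Lower bound for i.i.d. tables). *Assume that one-way functions secure against polynomial-size circuits exist. For even $n$ and $V=n+2$, there is a single polynomial-time function $F:\Sigma^n\to\{0,1\}\subset\Sigma$ with the following property. Every token-symmetric procedure implemented by polynomial-size randomized circuits has expected error at least $1/2-o(1)$ on some distribution labeled by $F$.*

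The class $\{F\}$ is learnable with no data at all. So even carefully chosen delimiter rows fail if they are independent of the other token rows. The argument, given in Appendix D, follows the symmetry method of [6].

## 5 Conclusion and future work

The embedding of a frozen random transformer can hold a learning algorithm together with its memory, and gradient descent executes that algorithm. Consequently, a superpolynomial lower bound for embedding-only training on an efficiently learnable task must use some restriction on the initialization, the optimizer or the shape of the model. Randomness of the frozen weights is not enough.

The result concerns what training can do. We do not claim that the experiments in [1, 2] use this mechanism. Our embedding scale and learning rate are large, the polynomial bounding the width has high degree, and the loss is placed only on the answer token. It remains open whether pretraining on task-independent data can produce the two rows, and whether the width can be made polylogarithmic in the context length for transformer targets.

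## A Random transformers as circuits with counters

Throughout, $n,V,H,L,T,B\le K$ and $\tau=m^{-1/14}$. We write $O^*(\tau^p)$ for a quantity of norm at most $K^{C'}\tau^p$, where $C'$ is an absolute constant independent of $\delta$. Only finitely many such constants occur. We take $\delta$ small enough that every hidden factor is at most $\tau^{-1/8}$, and then take $m_0$ large. In particular, $e^{-K/2}\le\tau^{100}$.

A *counter circuit* has one gate for each head. Its arguments are $x\in\Sigma^n$ and real *counters* $c=(c_{hv})$, indexed by heads $h$ and tokens $v\in\Gamma$.

- An *input gate* $g$ has a label $(i,v)\in[n]\times\Sigma$ and value $\alpha_g=\mathbf 1[x_i\ne v]$.
- Every other gate is a *logic gate*, with value $\alpha_g=\mathbf 1[\Lambda_g>0]$, where
$$\Lambda_g=\beta_g+\sum_hW_{gh}\alpha_h+\sum_{h,v}J_{ghv}c_{hv}.$$
Here $W_{gh}=0$ unless $h$ lies in an earlier layer than $g$. The counters of all heads may be read.
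- Each $v\in\Gamma$ has an *output* $\Lambda_v=\beta_v+\sum_hW_{vh}\alpha_h$.

Logic gates and outputs are together called *readers*. All coefficients have magnitude at most $K^{10}$. The circuit is *decisive at $c$* if $|\Lambda_g|\ge K$ for every logic gate and every $x$.

**Theorem A.1.** *With probability at least $1-1/K$, for every counter circuit one can compute rows $e_\triangleright,e_?$ with the following property. Given a run, define $c^0=0$ and*
$$c^t_{hv}=\sum_{r\le t}\kappa_{tr}\sum_{(x,y)\in\mathcal B_r}\alpha_h(c^{r-1},x)\big(\mathbf 1[y=v]-\pi_{E_{r-1}}(v\mid x)\big).\tag{2}$$
*Suppose the circuit is decisive at $c^0,\dots,c^t$. Then for every $x$, logit $v$ under $E_t$ is within $\tau^{1/4}$ of $\Lambda_v(c^t,x)$. Moreover, each row of the loss gradient at $E_t$, on any batch, is $O^*(\tau^6)$.*

### A.1 Rescaling and near-orthogonality

The network reads its states only through $\Pi$, and its gradients lie in the range of $\Pi$. We therefore project onto that range and use an orthonormal basis of it. The Gaussian entries remain independent with the same variances. So we may assume $\Pi=I$, in dimension $m$ or $m-1$.

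Put $\lambda_0=\tau^2$ and $\lambda_i=\tau^6$ for $i\ge1$. Define
$$z_i=\frac{\lambda_iX_i}{\sqrt m},\qquad \hat z_i=\frac{z_i}{\sqrt{\|z_i\|^2+\epsilon_0\lambda_i^2}},\qquad M_g=\sqrt H\,(R_Q^g)^\top R_K^g,\qquad O_g=R_O^gR_V^g.$$
Then $\mathrm{LN}(X_i)=\sqrt m\,\hat z_i$, and the two sublayers add to $z_i$ the vectors
$$\lambda_i\sum_gO_g\sum_jA^g_{ij}\hat z_j\qquad\text{and}\qquad\lambda_iR_2^l\,\sigma(\sqrt m\,R_1^l\hat z_i)/\sqrt m.$$
The scores are $\tau^{-7}\langle\hat z_i,M_g\hat z_j\rangle$, and the logits are $\tau^{-7}\langle u_v,\hat z_*\rangle$.

From the Gaussian table, before any row is reset, form
$$a_0=\tau^{13}(e_?+p_*),\quad b_0=\tau^{13}(e_\triangleright+p_0),\quad \xi_v=\tau^{13}e_v\ \ (v\in\Sigma),\quad \zeta_i=\tau^{13}p_i\ \ (i\in[n]).$$
These vectors and the $u_v$ are the *seeds*. They are independent. The entries of $a_0,b_0,u_v$ have variance $1/m$, and those of $\xi_v,\zeta_i$ have variance $1/(2m)$. Let $\chi_{iv}=\zeta_i+\xi_v$.

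A *monomial* is an inner product $\langle\psi,Z\psi'\rangle$, where $\psi,\psi'$ are seeds and $Z$ is a product of at most four matrices of the form $M_g,M_g^\top,O_g,O_g^\top$.

**Lemma A.2** (Near-orthogonality). *With probability at least $1-1/K$, all weight matrices and seeds have norm at most $5$, and every monomial is within $O^*(\tau^7)$ of its mean.*

*Proof.* A $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ [16]. This gives the norm bounds, and it bounds every fixed moment of these norms by a constant.

The Gaussian Poincaré inequality [15] states that a smooth function $Y$ of independent Gaussians of variance at most $1/m$ satisfies $\mathrm{Var}\,Y\le\mathbb E\|\nabla Y\|^2/m$. A monomial is a product of at most ten Gaussian arrays and a scalar of size at most $H^2$. Its derivative with respect to one occurrence of an array has Frobenius norm at most $H^2$ times the product of the norms of the other arrays. So its variance is $O(K^4/m)$.

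There are $O(K^{10})$ monomials. By Chebyshev's inequality, all are within $K^8m^{-1/2}$ of their means, except with probability $O(K^{-2})$. ∎

We work on this event, which does not depend on the circuit. Three facts about the means will be used.

- **(M1)** Call a monomial *odd* if some seed, some $M_g$ or some $O_g$ occurs in it an odd number of times, counting transposes. Odd monomials have mean zero, because each of these objects can be negated without changing the joint law.
- **(M2)** For a seed $\psi$, each of $\|M_g\psi\|^2$, $\|M_g^\top\psi\|^2$, $H\|O_h^\top\psi\|^2$, $H\|O_h^\top M_g\psi\|^2$ and $H\|M_gO_h^\top\psi\|^2$ has mean $\mathbb E\|\psi\|^2+O(1/m)$.
- **(M3)** The mean of $\langle M_gO_h^\top M_gb_0,O_hb_0\rangle$ is $\frac1m\mathbb E\,\mathrm{tr}(M_g^\top O_hM_g^\top O_h)=O(1/m)$.

For (M2) and (M3), note that $M_g$ and $O_h$ are independent, even when $g=h$. Each has uncorrelated entries, of variance $1/m$ and $1/(Hm)$ respectively. In (M3), at most $m^2$ terms of the trace have nonzero mean, and each such mean is $1/(Hm^2)$.

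The norm bounds also give three facts about the network.

- **(F1)** Whatever the attention weights are, $z_i$ stays within $O^*(\lambda_i)$ of its initial value through all layers.
- **(F2)** With attention weights held constant, the vector that a sublayer adds at position $i$ is an $O^*(\lambda_i)$-Lipschitz function of the states, provided they have norm at least $1/2$. Since $(1+O^*(\tau^2))^{2L}\le2$, compositions of such sublayers are 2-Lipschitz in the maximum norm over positions.
- **(F3)** The Jacobian of $z_i\mapsto\hat z_i$ is $(I-\hat z_i\hat z_i^\top)/\sqrt{\|z_i\|^2+\epsilon_0\lambda_i^2}$. Its second derivative is bounded near the unit sphere.

### A.2 The two vectors

For each reader define a direction $q$, a vector $\mu$ depending on two vectors $a,b$, and a function $F$ of the states. For a logic gate $g$, set
$$q_g=M_gb_0,\qquad \mu_g=M_g(b-a)-M_g^\top a,\qquad F_g=\langle\hat z_*,M_g(\hat z_0-\hat z_*)\rangle,$$
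with $F_g$ evaluated at the input of the layer of $g$. For an output $v$, set
$$q_v=\mu_v=u_v,\qquad F_v=\langle u_v,\hat z_*\rangle,$$
with $F_v$ evaluated after the last layer. Thus $\tau^{-7}F_g$ is the amount by which position $*$ scores position $0$ above itself, and $\tau^{-7}F_v$ is a logit.

Encode the circuit in the vectors
$$b_1=2\sum_g\sum_{i\in[n]}M_g^\top\zeta_i+H\sum_{g\text{ reader}}\sum_hW_{gh}O_h^\top q_g,$$
$$a_1=\sum_{\substack{g\text{ input}\\ \text{with label }(i,v)}}M_g\Big(\tfrac12b_0+4\chi_{iv}-6\sum_j\zeta_j\Big)+\sum_{g\text{ logic}}M_g\Big(H\sum_{h,v}J_{ghv}O_h^\top u_v-2\sum_j\zeta_j\Big).$$
Both are $O^*(1)$. Fix $b=b_0+\tau b_1$ and $\omega_{hv}=(I-bb^\top)O_h^\top u_v$.

**Lemma A.3** (Wiring). *Let $a=a_0+\tau a_1+O^*(\tau^2)$, and let $\chi,\chi'$ range over the vectors $\chi_{iv}$. The following hold up to additive errors $O^*(\tau^2)$.*

1. *$\|a\|=\|b\|=\|\chi\|=1$ and $\langle u_v,a\rangle=0$.*
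2. *For every head $g$: $\langle\chi,M_gb\rangle=\tau$ and $\langle\chi,M_g\chi'\rangle=\langle a,M_ga\rangle=0$.*
3. *For a logic gate $g$: $\langle a,M_gb\rangle=0$ and $\langle a,M_g\chi\rangle=-\tau$. For an input gate $g$ with label $(i,v)$: $\langle a,M_gb\rangle=\tau/2$ and*
$$\langle a,M_g\chi_{jv'}\rangle=\tau\big(2\cdot\mathbf 1[j=i]+2\cdot\mathbf 1[v'=v]-3\big).$$
4. *For a reader $g$ and a head $h$: $\langle\mu_g,O_hb\rangle=\tau W_{gh}$ and $\langle\mu_g,O_ha\rangle=\langle\mu_g,O_h\chi\rangle=0$.*
5. *For a logic gate $g$: $\langle a,M_g\omega_{hv}\rangle=\tau J_{ghv}$.*

*Proof.* Expand each inner product in $\tau$. Terms of order two and higher are $O^*(\tau^2)$. The terms of order zero and one are combinations of monomials with coefficients of total size $O^*(1)$, so we may replace the monomials by their means.

At order zero, every monomial is odd except the squared norms of seeds in item 1.

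At order one, note that $a_1$ consists of terms $M\zeta$, $M\xi$, $Mb_0$, $MO^\top u$, and $b_1$ consists of terms $M^\top\zeta$, $O^\top Mb_0$, $O^\top u$. Neither contains $a_0$. The contributions that are not odd are therefore exactly the following.

- Item 1 has none.
- In item 2, $2\|M_g^\top\zeta_i\|^2$ occurs in $\langle\chi_{iv},M_gb\rangle$.
- In item 3 for a logic gate, $-2\|M_g\zeta_j\|^2$ occurs in $\langle a,M_g\chi_{jv'}\rangle$.
- In item 3 for an input gate, $\frac12\|M_gb_0\|^2$ occurs in $\langle a,M_gb\rangle$, and $(4\cdot\mathbf 1[j=i]-6)\|M_g\zeta_j\|^2+4\cdot\mathbf 1[v'=v]\|M_g\xi_v\|^2$ occurs in $\langle a,M_g\chi_{jv'}\rangle$.
- In item 4, $HW_{gh}\|O_h^\top q_g\|^2$ occurs in $\langle\mu_g,O_hb\rangle$. For a logic gate, $HW_{gh}$ times the monomial in (M3) occurs there as well.
- In item 5, $HJ_{ghv}\|M_gO_h^\top u_v\|^2$ occurs in $\langle a,M_gO_h^\top u_v\rangle$.

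Now (M2) and (M3) give the stated values. In item 5, the term $bb^\top$ in $\omega_{hv}$ contributes $O^*(\tau^2)$ by item 3. ∎

It remains to set the biases. The *reference network* for $a$ starts with $z_0=b$ and $z_*=a$, and forces both positions to attend only to themselves. Let $\bar F$ be the vector of the readers' values $F_g$ in this network.

**Lemma A.4** (Calibration). *One can compute $a=a_0+\tau a_1+O^*(\tau^2)$ with $\bar F=\tau^7\beta+O^*(\tau^8)$.*

*Proof.* For $\|\theta\|\le\tau$, let $a(\theta)=a_0+\tau a_1+\sum_{g\text{ reader}}\theta_gq_g$, and let $\bar F(\theta)$ be its reference values. By (F1) and Lemma A.3, $\bar F(0)=O^*(\tau^2)$.

Changing $\theta'$ to $\theta$ does not affect position $0$. By (F2), it changes $z_*$ at every depth by
$$\sum_g(\theta_g-\theta'_g)q_g+O^*(\tau^6)\|\theta-\theta'\|.$$

Let $\mu_g^0$ be $\mu_g$ evaluated at $(a_0,b_0)$. By (F3), on the segment between the two states the gradient of $F_g$ in $z_*$ is $(I-a_0a_0^\top)\mu_g^0+O^*(\tau)$. By (M1) and (M2),
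$$\langle a_0,\mu_g^0\rangle=O^*(\tau^7),\qquad\langle\mu_g^0,q_{g'}\rangle=\mathbf 1[g=g']+O^*(\tau^7).$$

Hence the map $\theta\mapsto\theta-\bar F(\theta)+\tau^7\beta$ is $O^*(\tau)$-Lipschitz on the ball, and it sends $0$ to $O^*(\tau^2)$. Its iterates $\theta^{(k)}$ from $0$ therefore stay $O^*(\tau^2)$, and
$$\tau^7\beta-\bar F(\theta^{(6)})=\theta^{(7)}-\theta^{(6)}=O^*(\tau^8).$$
Take $a=a(\theta^{(6)})$. ∎

The two new rows are
$$e_\triangleright=\tau^{-9}b-p_0,\qquad e_?=\tau^{-13}a-p_*.$$
They make the initial states $z_0=b$ and $z_*=a$. Computing them takes polynomially many matrix-vector products and six passes through the reference network.

### A.3 The forward pass

Say that a table *stores* $c$ if all $|c_{hv}|\le K^3$ and, for every $x$, the initial states $z_0$, $z_i$ ($i\in[n]$) and $z_*$ are within $\tau^{15/2}$ of
$$b+\tau^6\sum_{h,v}c_{hv}\omega_{hv},\qquad\chi_{ix_i},\qquad a,$$
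respectively. By (F1), at every depth both $z$ and $\hat z$ are then within $O^*(\tau^2)$ of $b$, $\chi_{ix_i}$ and $a$ at these positions.

The gate values $\alpha=\alpha(c,x)$ determine an *intended pattern* of attention. Positions $0,\dots,n$ attend to $0$ in every head. In head $g$, position $*$ attends to $0$ if $\alpha_g=1$. Otherwise it attends to itself if $g$ is a logic gate, and to $i$ if $g$ is an input gate with label $(i,v)$.

**Lemma A.5** (Forward pass). *Suppose $E$ stores $c$ and the circuit is decisive at $c$. Then in every softmax of every head, the intended position has the largest score, by a margin of at least $K/2$. Logit $v$ equals $\Lambda_v+O^*(\tau^{1/2})$.*

*Proof.* First consider the *hard network*, in which attention is forced to follow the intended pattern.

**Compare with the reference network.** Let $\Delta_0,\Delta_*$ be the differences between the hard and reference states at a given depth. Position $0$ sees only itself, and its initial difference is $O^*(\tau^6)$. So (F2) gives
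$$\Delta_0=\tau^6\sum_{h,v}c_{hv}\omega_{hv}+O^*(\tau^{15/2}).$$

By (F1), $\Delta_*=O^*(\tau^6)$. The MLP contributions at position $*$ therefore differ by $O^*(\tau^{12})$. The contributions of head $h$ differ by $\tau^6O_h(Y_h-a)+O^*(\tau^8)$, where $Y_h=b$ if $\alpha_h=1$, and otherwise $Y_h$ is $a$ or some $\chi$. Thus
$$\Delta_*=\tau^6\sum_{h\text{ earlier}}O_h(Y_h-a)+O^*(\tau^{15/2}).$$

**Evaluate the readers.** By (F3), the gradient of $F_g$ in $z_*$ at the reference states is $(I-aa^\top)\mu_g+O^*(\tau^2)$. By items 1–3 of Lemma A.3, this is $\mu_g+O^*(\tau^2)$. Likewise, its gradient in $z_0$ is $M_g^\top a+O^*(\tau^2)$ for a logic gate, and zero for an output. The second-order Taylor remainder is $O^*(\tau^{12})$. Lemma A.4 and items 4 and 5 of Lemma A.3 now give, for every reader,
$$F_g=\tau^7\Lambda_g+O^*(\tau^{15/2}).\tag{3}$$

**Verify the margins.** Evaluate all scores on the hard states.

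- At a position $i\in[n]$, item 2 shows that position $0$ wins by at least $\tau^{-6}/4$.
- At position $*$ in an input gate $(i,v)$, the scores in units of $\tau^{-6}$ are, up to $O^*(\tau)$, as follows: $1/2$ for position $0$, zero for $*$, one for position $i$ if $x_i=v$, and at most $-1$ in all other cases.
- At position $*$ in a logic gate, positions $1,\dots,n$ lose by at least $\tau^{-6}/4$. By (3), the sign of $\Lambda_g$ decides between $0$ and $*$.

In each case the intended position wins by at least $3K/4$.

**Return to softmax.** As long as the true states are within $1/m$ of the hard states, the scores differ by $O^*(m^{-1/2})$, so the margins are at least $K/2$. At such states, a true sublayer differs from the hard one by $O^*(e^{-K/2})$. By (F2) and induction over sublayers, the two networks stay within $O^*(e^{-K/2})<1/m$ of each other. The claim about the logits follows from (3). ∎

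### A.4 The backward pass

**Lemma A.6** (Backward pass). *Under the assumptions of Lemma A.5, the gradient of $F_v$ with respect to the initial state $z_i$ is $O(1)$ for $i\ge1$. With respect to the initial state $z_0$, it is*
$$\tau^6\sum_h\alpha_h\omega_{hv}+O^*(\tau^8).$$

*Proof.* Let $\partial_i$ be the backpropagated gradient at position $i$. After the last layer, $\partial_*=u_v+O^*(\tau^2)$ by (F3) and item 1 of Lemma A.3. All other $\partial_i$ vanish there.

By the margins in Lemma A.5, each attention weight is within $O^*(e^{-K/2})$ of its intended value, and its derivative is $O^*(\sqrt m\,e^{-K/2})$. Up to errors of this order, passing backward through head $h$ adds
$$\lambda_i\,(\partial\hat z_j/\partial z_j)\,O_h^\top\partial_i$$
to $\partial_j$, for each position $i$ whose intended target is $j$. Passing backward through an MLP adds $O(\lambda_i)\|\partial_i\|$ to $\partial_i$.

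It follows that $\sum_i\|\partial_i\|=O(1)$ throughout. A position $j\ge1$ receives contributions only from positions $i\ge1$, where $\lambda_i=\tau^6$. So at all depths, $\partial_*=u_v+O^*(\tau^2)$ and $\partial_j=O^*(\tau^6)$ for $j\in[n]$.

Each sublayer changes $\partial_0$ by $O^*(\tau^6)+O^*(\tau^2)\|\partial_0\|$, so $\partial_0=O^*(\tau^6)$. Hence position $0$ contributes $O^*(\tau^8)$ to $\partial_0$ in total, and positions $1,\dots,n$ contribute $O^*(\tau^{12})$. Position $*$ contributes through exactly the heads with $\alpha_h=1$. Each of them adds
$$\tau^6\big(I-bb^\top+O^*(\tau^2)\big)O_h^\top\big(u_v+O^*(\tau^2)\big)=\tau^6\omega_{hv}+O^*(\tau^8).\qquad∎$$

*Proof of Theorem A.1.* We show by induction on $t$ that $E_t$ stores $c^t$. The bound $|c^t_{hv}|\le K^3$ is immediate from (2). Assume that $E_{r-1}$ stores $c^{r-1}$ for all $r\le t$, so that Lemma A.6 applies to every gradient in (1).

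The negative loss gradient on an example $(x,y)$ is
$$\sum_v\big(\mathbf 1[y=v]-\pi(v\mid x)\big)\nabla\mathrm{logit}_v,\qquad\text{where}\quad\nabla_{X_i}\mathrm{logit}_v=\lambda_i\nabla_{z_i}F_v.$$

The rows $e_\triangleright$ and $p_0$ receive the same gradient, and $z_0=\tau^9(e_\triangleright+p_0)$. Since $2\eta\tau^9\lambda_0=1$, Lemma A.6 shows that under $E_t$,
$$z_0=b+\tau^6\sum_{h,v}c^t_{hv}\omega_{hv}+O^*(\tau^8).$$

Every other row has gradient $O^*(\tau^6)$ and enters the states with the factor $\tau^{13}$. So the other initial states move by $O^*(\eta\tau^{19})=O^*(\tau^8)$. The term $\Xi_t$ contributes $O^*(\tau^9)$ in both cases.

The constants in Lemma A.6 depend only on the definition of storing, so they do not grow with $t$. All the errors are thus below $\tau^{15/2}$, and $E_t$ stores $c^t$. Lemmas A.5 and A.6, applied to $E_t$, give the two conclusions. ∎

## B Proof of Theorems 3.1 and 3.2 (random universal learner)

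### B.1 Outputs and counts

We build counter circuits whose logic gates have preactivations of magnitude at least $1/(8K)$, and then multiply these preactivations by $8K^2$. Ordinary threshold gates obtain margin $1/2$ from half-integer thresholds. All resulting coefficients are below $K^{10}$.

A circuit with $N$ gates on $D'$ levels fits in $D'+N/H$ layers, by placing the levels one after another. Unused heads get the constant preactivation $-K$.

**Outputs.** Both circuits compute the current state $w_t$, and from it the unary outputs $f_{vk}=\mathbf 1[Qf_v(w_t,x)\ge k]$ for $v\in\Sigma$ and $k\in[Q]$. Put $f_{vk}=0$ for the two delimiters, and define
$$\rho=\frac{\varepsilon}{4|\Gamma|},\qquad\gamma=\frac{1-|\Gamma|\rho}{Q},\qquad\pi^\circ_v=\rho+\gamma\sum_kf_{vk}.$$
Then $\pi^\circ$ is a distribution on $\Gamma$ within $\varepsilon/2$ of $f(w_t,x)$ in $\ell_1$. We use the outputs
$$\Lambda_v=\log\rho+\sum_kf_{vk}\log\frac{\rho+\gamma k}{\rho+\gamma(k-1)}=\log\pi_v^\circ.$$

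Suppose the circuit is decisive at $c^0,\dots,c^t$ and computes $w_t$ at $c^t$. Then Theorem A.1 gives
$$\pi_{E_t}(v\mid x)=\big(1+O(\tau^{1/4})\big)\pi_v^\circ,\tag{4}$$
which implies the required accuracy. So it suffices to prove, by induction on $t$, that the circuit is decisive at $c^t$ and that its gates take the values described below. In the inductive step we may use (4) at all earlier times.

**Counts.** For a gate $h$, define the linear form $N_h=-c_{h\triangleright}/\rho$. The token $\triangleright$ is never a label, so (2) and (4) give, at $c=c^t$,
$$N_h=\sum_{r\le t}\kappa_{tr}\sum_{(x,y)\in\mathcal B_r}\alpha_h(c^{r-1},x)+O^*(\tau^{1/4}).\tag{5}$$

Let $v\in\Sigma$, and suppose the circuit also contains the gates $h\wedge f_{vk}$ for $k\in[Q]$. Define
$$N_{h,v}=c_{hv}+\rho N_h+\gamma\sum_kN_{h\wedge f_{vk}}.$$
The last two terms cancel the predicted probability in (2), so
$$N_{h,v}=\sum_{r\le t}\kappa_{tr}\sum_{(x,y)\in\mathcal B_r}\alpha_h(c^{r-1},x)\,\mathbf 1[y=v]+O^*(\tau^{1/4}).\tag{6}$$

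### B.2 Arbitrary runs (Theorem 3.1)

The circuit contains all $nV$ input gates and their negations, followed by four groups of gates.

**Clock.** For $r\in[T]$, the gate $\mathrm{done}_r$ has preactivation $N_{\mathrm{now}_r}-1/(2K)$. For $r\in[T+1]$, let
$$\mathrm{now}_r=\mathrm{done}_{r-1}\wedge\neg\,\mathrm{done}_r,$$
with constants $\mathrm{done}_0=1$ and $\mathrm{done}_{T+1}=0$.

By induction, among the first $t$ batches, $\mathrm{now}_r$ has fired on all of batch $r$ and nowhere else. By (5), up to $O^*(\tau^{1/4})$, the form $N_{\mathrm{now}_r}$ equals $\kappa_{tr}B\ge1/K$ for $r\le t$, and zero for $r>t$. Hence $\mathrm{done}_r=\mathbf 1[r\le t]$ and $\mathrm{now}_r=\mathbf 1[r=t+1]$, with the required margins.

**Reading.** The last group will contain gates $h_{rjv}$ whose value is $\phi_j(w_{r-1},x,v)$ during step $r$, and zero during other steps. For each $r\in[T]$, each coordinate $j$ of $\phi$ and each $k\in[B]$, add a gate with preactivation
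$$\sum_{v\in\Sigma}N_{h_{rjv},v}-\frac{k-1/2}{B}N_{\mathrm{now}_r}-\frac1{4K}.$$
By (5) and (6), up to $O^*(\tau^{1/4})$ this equals
$$\kappa_{tr}\big(\Phi_{r,j}-k+\tfrac12\big)-\frac1{4K}\quad\text{if }r\le t,\qquad\qquad-\frac1{4K}\quad\text{if }r>t.$$
Its magnitude is therefore at least $1/(8K)$. For $r\le t$ the gate equals $\mathbf 1[\Phi_{r,j}\ge k]$, whatever the value of $\kappa_{tr}$.

**Computing.** Take the AND of each reading gate with $\mathrm{now}_{r+1}$, and then the OR over $r$. For $t\ge1$ this gives $\Phi_t$ in unary. Apply $G$, and replace its output by $w_0$ if $\mathrm{now}_1=1$. The result is $w_t$. Now compute $f(w_t,x)$ and, for every $v\in\Sigma$, the vector $\phi(w_t,x,v)$.

**Writing.** Add the gates
$$h_{rjv}=\mathrm{now}_r\wedge\phi_j(w_t,x,v)$$
and the gates $h_{rjv}\wedge f_{vk}$ needed in (6). Step $t+1$ uses the counters $c^t$, so these gates take the promised values. This completes the induction.

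The circuit has $O(Ts^2)$ gates on $D+O(1)$ levels, which proves Theorem 3.1. ∎

### B.3 Plain SGD (Theorem 3.2)

Now $B=1$ and $\kappa\equiv1$. Up to $O^*(\tau^{1/4})$, each form in (5) and (6) is an integer count $N(t)$ that grows by zero or one at each step. Set $N(-1)=N(0)=0$.

Given such a form $N$, a *delay gate* $g$ has preactivation $N-N_g-1/2$. We claim that its value at $c^t$ is $N(t)-N(t-1)$. By induction, the number of times it has fired in the first $t$ steps is
$$\sum_{r=1}^t\big(N(r-1)-N(r-2)\big)=N(t-1).$$
Its preactivation is thus $N(t)-N(t-1)-1/2+O^*(\tau^{1/4})$. This proves the claim and the margin.

Include a gate $\mathrm{on}$ that always fires. Attach delay gates to $N_{\mathrm{on}}$, to each $N_{\mathrm{on},v}$, and to $N_h$ for every input gate and every gate holding a bit of the current state. At $c^t$, these delay gates give $\mathbf 1[t\ge1]$ and, when $t\ge1$, the label $y_t$, the input $x_t$ and the state $w_{t-1}$.

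The circuit computes $w_t=G(\phi(w_{t-1},x_t,y_t))$, or $w_0$ if $t=0$, and then $f(w_t,x)$. It has $O(s)$ gates on $D+O(1)$ levels. ∎

## C Proof of Corollaries 3.3 and 3.4, and the extension to Adam

**Corollary 3.3.** The learner's state holds the target's parameters, the optimizer's moments and a step counter. The circuit $\phi$ copies the state and outputs the bits of the gradient on one example. The circuit $G$ assembles the batch gradient and takes an optimizer step. The circuit $f$ runs the forward pass and rounds the cumulative probabilities to multiples of $1/Q$, with $Q=\lceil4V/\varepsilon\rceil$. This rounding changes the prediction by at most $\varepsilon/2$.

As in [17], the forward pass consists of $O(L_0)$ rounds of two kinds of operations, and the same is true of the backward pass and the optimizer step.

- A function of a constant number of logarithmic-length numbers is a polynomial-size lookup table of constant depth.
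- An iterated sum is computed by comparing it with each of its polynomially many possible values, followed by a lookup.

So the learner has polynomial size and depth $O(L_0)$. Apply Theorem 3.1 with accuracy $\varepsilon/2$ and $H=\lceil CTs^2\rceil$. ∎

**Corollary 3.4.** In both parts $B=1$ and $f$ is a point mass. Theorem 3.1 with accuracy $1/2$ then makes the transformer's most likely token equal to the learner's prediction.

Part 1 uses Levin's enumeration of programs [18]. The learner has $R$ random bits in $w_0$. It stores $R$ training examples and $O(\varepsilon^{-2}\log(2R))$ validation examples. It runs each of the at most $2R$ programs for $R$ steps on the training examples, replacing invalid outputs by a constant classifier. It then predicts with the classifier of least validation error.

By Hoeffding's inequality, the expected largest deviation between validation error and true error is at most $\varepsilon/2$. The selected classifier therefore has expected error within $\varepsilon$ of that of each program. All the circuits have polynomial size.

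For part 2, unroll $\mathcal A$ into a polynomial-size Boolean circuit. The state holds a one-hot clock, the random bits, the first $R$ examples, and one bit for each gate of this circuit. An update advances the clock, stores the example if it is among the first $R$, and recomputes each gate bit from the previous bits of its inputs. This takes constant depth.

After polynomially many steps, the state contains the classifier produced by $\mathcal A$. The circuit $f$ outputs a default label until then, and evaluates that classifier afterwards. The learner has depth $D+O(1)$, and we again take $H=\lceil CTs^2\rceil$. For parities, $\mathcal A$ is Gaussian elimination, and parities have constant-depth threshold circuits. ∎

**Adam.** Consider the update $-\eta\epsilon_A\hat m_t/(\sqrt{\hat v_t}+\epsilon_A)$, with stabilizer $\epsilon_A\ge1/K$ and momentum parameter at most $1-1/K$. The bias-corrected moments $\hat m_t$ and $\hat v_t$ are convex combinations of past gradients and of their entrywise squares.

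Suppose $E_0,\dots,E_{t-1}$ form a run. By Appendix B.2 and Theorem A.1, every gradient so far has rows of norm $O^*(\tau^6)$. Each update therefore differs from $-\eta\hat m_r$ by $O^*(\eta\tau^{12})=O^*(\tau)$ in each row. These errors can be absorbed in $\Xi_t$.

In $\sum_{r\le t}\hat m_r$, each past gradient has a coefficient between $1/K$ and $T\le K$. So $E_t$ also has the form (1). By induction, Adam produces a run. ∎

## D Proof of Theorem 4.1 (lower bound)

Let $n=2k$ and $\Sigma=\{0,1\}\cup([k]\times\{0,1\})$. By [19, 20], the assumption gives a polynomial-time family $\mathrm{PRF}_u:\{0,1\}^k\to\{0,1\}$, indexed by $u\in\{0,1\}^k$. For uniform $u$, polynomial-size circuits with oracle access cannot distinguish it from a random function with non-negligible advantage. Define
$$F\big((1,u_1),\dots,(k,u_k),z_1,\dots,z_k\big)=\mathrm{PRF}_u(z),$$
and let $F=0$ on inputs of any other form. Let $\mathcal D_u$ be the input distribution with $u$ fixed and $z$ uniform.

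Swap the symbols $(i,0)$ and $(i,1)$ whenever $u_i=1$. This makes the first half of every input independent of $u$, and it does not change the error of a token-symmetric procedure. The error on $\mathcal D_u$ is thus the error of one polynomial-size predictor, independent of $u$, that receives only random pairs $(z,\mathrm{PRF}_u(z))$ and a test point.

For a truly random function this predictor has error $1/2-o(1)$, since the test point is new with probability $1-o(1)$. By pseudorandomness, its error averaged over $u$ is at least $1/2-o(1)$. Some $u$ attains at least this average. ∎
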